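# Quickest change detection for UAV-based sensing when both locations can change

Claude

*Autonomous unpublished manuscript*

**Abstract.** One unmanned aerial vehicle (UAV) watches two locations, subject to a travel time and an average energy budget. Abbas, Kumar and Chattopadhyay analyzed their LS-CD algorithm for this problem assuming that at most one location changes. We remove that assumption and require a separate alarm for each location. The densities are known, and false alarm probabilities at each location are bounded whatever happens at the other. Delay is Lorden's worst case over the full history, and the other location's change time may depend on the past.

As false alarms become rare, we find the optimal delay to first order in three regimes. We obtain an explicit formula when a round trip takes at least as long as confirming either change, and also when the energy budget forces enough hovering to confirm both. In the first of these regimes, our optimal rule abandons a partly confirmed change at random. When travel time is negligible, the optimum is the limiting value of a scheduling problem. For identical locations it then lies between 1.553 and 1.567 times the single-location delay, whereas LS-CD needs a factor of at least 2.

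## I. Introduction

Surveillance and monitoring systems often have fewer sensors than sites. For a single site, quickest change detection is solved by Page's CUSUM rule [2], whose optimality was established by Lorden [3] and Moustakides [4]. For one sensor shared among several streams, Xu, Mei and Moustakides [6] and Veeravalli, Fellouris and Moustakides [7] showed that sharing costs nothing to first order when one stream changes. Chaudhuri, Fellouris and Tajer [8] allow several streams to change together, and Lau and Tay [9] include switching costs. Abbas, Kumar and Chattopadhyay [1] introduced the UAV model studied here. They proposed the Location Switching and Change Detection (LS-CD) algorithm and bounded its delay from above. All of these procedures end with a single alarm.

Distinct change times have been studied when all streams are observed and only the earliest change matters [10], and in Bayesian multiple-change models [11]; see the survey [13]. The work closest to our question is that of Xing and Fellouris [12]. They sample one stream at a time, make a separate decision for each, and note that the decision times cannot all be minimized together. Their hypotheses are fixed from the start, and there is no travel.

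The formulation in [1] already has one stopping time and one delay for each location, but it assumes that at most one location changes. We ask what delay is possible without this assumption. Two changes compete for the UAV, and an apparent change may be noise that holds the UAV at the wrong site. Our contributions, for the model of Section III, are as follows.

1. We prove a lower bound for all procedures, and attain it to first order, when flights are long or the energy budget is tight (Theorem 1). The formula covers unequal locations.
2. For negligible travel time, we characterize the first-order optimum and show that it strictly exceeds the single-change optimum. For identical locations we determine its constant to within 1% (Theorem 2).
3. We bound the delay of every admissible tuning of LS-CD from below, when travel time is negligible or flying consumes more than the energy budget per slot (Proposition 1).

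To our knowledge, the minimax delay for separate alarms from a shared sensor was not previously known even with zero travel time.

Section II recalls the background, and Section III gives the model and algorithms. Section IV states the results, Section V evaluates them, and Section VI concludes. Proofs are in the appendices.

## II. Background

Suppose the density of independent observations changes from $f$ to $g$, and let $I=D(g\|f)$. CUSUM updates
$$W_t=\bigl(W_{t-1}+\log(g/f)(Y_t)\bigr)^+,\qquad W_0=0,$$
and stops when $W_t\ge\log r$. With no change, it stops by time $t$ with probability at most $t/r$. Its worst-case average detection delay (WADD) is $(1+o(1))\log r/I$, which is optimal [3], [5]. We call $\log r/I$ the *confirmation time*.

LS-CD runs this recursion at the current location. It raises an alarm when the statistic crosses a threshold, and it leaves after a prescribed number of cycles that end at zero. In particular, it never leaves an undecided location while the statistic is positive.

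## III. System Model

The locations are $A$ and $B$, and $l'$ denotes the location other than $l$. The UAV starts at $A$. In each slot it either takes one observation, at energy $E_s$, or flies, at energy $E_m$. A flight lasts $\tau$ slots and cannot be aborted.

Let $\mathcal F_t$ contain all observations and coin tosses up to the end of slot $t$. A procedure consists of a motion rule, whose action in slot $t+1$ is $\mathcal F_t$-measurable, and two stopping times $T_A,T_B$. Monitoring continues after the first alarm.

Given the past, an observation at $l$ in slot $t$ has density $f_l$ if $t<\nu_l$, and $g_l$ otherwise. These densities are known and mutually absolutely continuous, with $I_l=D(g_l\|f_l)\in(0,\infty)$. **Both change times may be finite.** As in Ritov's interpretation of Lorden's criterion [14], they may depend on the past: we require only $\{\nu_l\le t+1\}\in\mathcal F_t$. Define
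$$\mathrm{WADD}=\max_l\ \sup_{t\ge0,\ \nu_{l'}}\ \operatorname{ess\,sup}\ \mathbb E_{\nu_l=t+1,\,\nu_{l'}}\bigl[(T_l-t)^+\mid\mathcal F_t\bigr].\tag{1}$$

A procedure is *admissible* if, for all $l$, $t$ and $\nu_{l'}$,
$$\mathbb P_{\nu_l=\infty,\,\nu_{l'}}(T_l\le t)\le t/r_l,\tag{2}$$
$$\mathbb E_{\infty,\infty}[\text{energy used in slots }1,\dots,t]\le\bar E t+2\tau E_m.\tag{3}$$
Let $\mathrm{WADD}^*$ be the infimum of (1) over admissible procedures. We assume $0\le E_s<\bar E$ and put
$$\kappa=\frac{(E_m-\bar E)^+}{\bar E-E_s}.$$
Thus each slot of flight must be offset by $\kappa$ slots of hovering.

**Remark 1.** Besides allowing two changes, this formulation differs from [1] in three ways.

- Condition (2) is a probability constraint in the spirit of [5]. It implies a mean time to false alarm of at least $r_l/2$. A constraint imposed only when neither location changes would permit $T_A=T_B$.
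- We condition on the full history. The definition in [1] uses the local history, although the analysis there also maximizes over the statistic at the other location.
- Condition (3) is the average energy constraint at finite horizons, with a reserve of one round trip.

The densities and energies are fixed. We let a scale $L$ tend to infinity, with
$$\frac{\log r_l}{I_lL}\to a_l\in(0,\infty),\qquad \frac\tau L\to\theta\in[0,\infty).$$
We write $a=a_A$ and $b=a_B$. A fixed travel time corresponds to $\theta=0$.

### A. Block rules

Fix a large integer $N$. Put $h=1/N$ and $N_l=\lfloor a_lN\rfloor+1$, and choose $\eta>0$ with $(1-\eta)N_lh>a_l$ for both $l$.

A *block* consists of $m=\lfloor hL\rfloor$ consecutive observations at one location. A block at $l$ is *positive* if its log-likelihood ratio is at least $(1-\eta)mI_l$, and *negative* otherwise. A *block rule* is a randomized finite-state controller, independent of $L$, that sees only these signs. Its operations are blocks and flights, with nominal durations $h$ and $\theta$.

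### B. The break-off algorithm

For $\delta<\min(a,b)$, define
$$s_l(\delta)=a_l-\delta-\frac{\delta^+\,(2\theta+a_l)}{a_{l'}-\delta}.\tag{4}$$
The algorithm takes a parameter $\delta>0$ and uses
$$n_l=\lfloor s_l(\delta)/h\rfloor,\qquad k=\lceil\delta/h\rceil,\qquad p_l(s)=\frac{s+\delta}{a_l-\delta}.$$
The *run* at $l$ is the current string of consecutive positive blocks there. It is retained while the UAV is away.

*Location switching rule.* The UAV alternates *ordinary visits*. An ordinary visit to $l$ ends at the first negative block whose index within the visit is at least $n_l$.

Whenever a run reaches length $k$ during an ordinary visit, the UAV *breaks off* with probability $p_l(jh)$. Here $j<n_l$ is the number of blocks in the visit that preceded the run. After breaking off, the UAV makes a *short visit* to $l'$, then a short visit to $l$, and then resumes with an ordinary visit to $l'$. A short visit ends at its first negative block.

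*Change detection rule.* The alarm at $l$ is raised when the run there reaches length $N_l$. After the first alarm, the UAV flies to the other location and stays.

### C. The gradual lottery algorithm

Consider a random word with $N_A$ letters $A$ and $N_B$ letters $B$. Let $e_l$ be the position of its last letter $l$. Define its cost as
$$\max_{l,\ i\ge0,\ w}\ \mathbb E[e_l-i\mid\text{the first $i$ letters are }w],\tag{5}$$
where $w$ ranges over prefixes of positive probability. Let $V(N_A,N_B)$ be the least cost. Having cost at most $v$ is a finite system of linear inequalities in the law of the word, so the minimum is attained.

*Location switching rule.* The algorithm works in epochs, and $x_l$ counts the positive blocks at $l$ in the current epoch. In each epoch, a new optimal word is drawn one letter at a time. If the current letter is the $j$th occurrence of $l$, it is *cleared* as soon as $x_l\ge j$, and the next letter is then drawn.

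While that letter is uncleared, the UAV takes a block at $l$. If the block is negative, it makes a *detour* of $J=\lceil\sqrt N\rceil$ blocks at $l'$ and then tries again. A negative block during a detour ends the epoch.

*Change detection rule.* The alarm at $l$ is raised when $x_l=N_l$. After the first alarm, the UAV stays at the other location. It keeps that location's counter, and resets it at each negative block.

## IV. Performance Analysis

### A. Two reductions

The first lemma uses Lai's change-of-measure argument [5] to turn each change into a job of known length. We write "$X\lesssim Y$ on $H$" if $\mathbb E[(X-Y)^+;H]\to0$.

**Lemma 1.** There are integers $q_l=(a_l+o(1))L$ with the following property. Let $C_l$ be the slot of the $q_l$th post-change observation at $l$, or $\infty$ if there is none. Fix $d$ and $M$. For procedures satisfying (2) and $\mathrm{WADD}\le dL$, and for any change times:

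(a) $\mathbb P(T_l<C_l,\ \nu_l\le ML)\to0$.

(b) Let $S$ be a stopping time, and let $H\in\mathcal F_S$ be an event on which $S<\infty$ and $\nu_l\le\min(S+1,ML)$. Let $\Lambda$ be uniformly bounded, with $\Lambda\le(C_l-S)^+/L+o(1)$ on $H$. Then $\mathbb E[\Lambda\mid\mathcal F_S]\lesssim d$ on $H$.

*Proof.* See Appendix A.

**Lemma 2.** Suppose that a block rule has the following properties, for some constants $K,d$ and both $l$.

(i) The alarm at $l$ is raised only when at least $N_l$ of the last $K$ blocks there are positive.

(ii) Start at any reachable state between operations, before the alarm at $l$. Suppose that all further blocks at $l$ are positive. Suppose also that further blocks at $l'$ are negative up to some adaptively chosen point, possibly immediate or never reached, and positive afterwards. Then the alarm at $l$ comes within $K$ operations, and within mean nominal time $d$.

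Then (2) holds for large $L$, and $\mathrm{WADD}\le(d+h+o(1))L$.

*Proof.* See Appendix B.

### B. Long flights or a tight energy budget

The functions in (4) are continuous and strictly decreasing, and at least one tends to $-\infty$ as $\delta\uparrow\min(a,b)$. We may therefore define
$$\delta^*=\max\bigl\{\delta<\min(a,b):\ s_A(\delta)\ge0,\ s_B(\delta)\ge0,\ s_A(\delta)+s_B(\delta)\ge2\kappa\theta\bigr\}.\tag{6}$$

**Theorem 1.** If $2\theta\ge\max(a,b)$ or $2\kappa\theta\ge a+b$, then
$$\frac{\mathrm{WADD}^*}{L}\to2\theta+a+b-\delta^*.$$

*Proof.* See Appendices C and D.

Solving (6) gives two special cases.

**Corollary 1.** If $2\kappa\theta\ge a+b$, the limit is $(2+\kappa)\theta+(a+b)/2$. If $a=b=1$, $\theta\ge1/2$ and $\sigma=\kappa\theta\le1$, the limit is
$$\theta+\frac{1+\sigma}2+\sqrt{\Bigl(\theta+\frac{3-\sigma}2\Bigr)^2-(1-\sigma)}.$$

**Remark 2.** Formula (4) has a simple interpretation. A round trip and two confirmations take $2\theta+a+b$, and we wish to save $\delta>0$. The UAV collects evidence $\delta$ before abandoning $B$, because the true change there might occur only as it leaves. To save $\delta$ for $A$, it must then abandon $B$ with probability $\delta/(b-\delta)$. Each abandonment can cost $B$ a further $2\theta+a$. What remains of $B$'s allowance $a-\delta$ is $s_A(\delta)$, the time available for routine hovering at $A$.

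### C. Negligible travel time

**Theorem 2.** The limit
$$c(a,b)=\lim_{N\to\infty}\frac{V(\lfloor aN\rfloor+1,\lfloor bN\rfloor+1)}N$$
exists. If $\theta=0$, then $\mathrm{WADD}^*/L\to c(a,b)$ for every $\kappa$. Moreover,
$$c(a,b)\ge a+b-\frac{ab}{a+b}>\max(a,b),$$
and
$$1.553<\frac2{1+\log(4/3)}\le c(1,1)\le\frac2{3/2-\log(5/4)}<1.567.\tag{7}$$

*Proof.* See Appendices E and F.

**Remark 3.** The lower bound in Theorem 2 uses only deterministic change times. With one change and no travel time, the optimal constant is $\max(a,b)$ [7]. With two changes and $a=b=1$, one fair toss for priority gives a mean wait of $3/2$. However, the loser then faces a wait of 2, and Lorden's criterion sees this. By (7), revealing the priority gradually recovers most of the difference, but no procedure recovers all of it.

### D. Comparison with LS-CD

We continue LS-CD after its first alarm by moving to the other location and running CUSUM there.

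**Proposition 1.** Suppose that $\theta=0$ or $\kappa>0$. Every admissible choice of thresholds and cycle counts in LS-CD has
$$\mathrm{WADD}\ge\bigl((2+\kappa)\theta+a+b-o(1)\bigr)L.$$

*Proof.* See Appendix G.

## V. Numerical Results

The example in [1] has $I=2$, $r=500$, $\tau=3$ and $\kappa=1/2$. Its ratio of travel time to confirmation time is about 0.97, within the range of Theorem 1. The table evaluates our asymptotic formulas for $a=b=1$ and $\kappa=1/2$. It is not a simulation.

| $\theta$ | Optimal $\mathrm{WADD}/L$ | Lower bound for LS-CD |
|---|---|---|
| 0 | between 1.553 and 1.567 | 2 |
| 1/2 | 2.788 | 3.25 |
| 1 | 3.886 | 4.5 |
| 2 | 6 | 7 |

At $\theta=1$, suppose that the UAV finds a change on arriving for an ordinary visit. It collects about 11% of the required evidence, and then breaks off with probability about 0.13.

## VI. Conclusion

We have determined the first-order optimal delay for two separately announced changes when flights are long, when the energy budget is tight, and when travel time is negligible. The range in which both $0<2\theta<\max(a,b)$ and $2\kappa\theta<a+b$ remains open. We also have no closed form for $c(1,1)$, and we do not claim our lower bounds for the local-history criterion.

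## Appendix A: Proof of Lemma 1

On $\{S=t,\ \nu_l\le t+1\}$, the conditional law of the future is unchanged if we replace $\nu_l$ by $t+1$ and keep the rule for $\nu_{l'}$. The two measures are equivalent on $\mathcal F_t$. Hence (1) gives
$$\mathbb E[(T_l-S)^+\mid\mathcal F_S]\le dL\quad\text{on }\{\nu_l\le S+1<\infty\}.\tag{8}$$
Taking $S=\nu_l-1$ and using Markov's inequality yields $\mathbb P(T_l>L^2,\ \nu_l\le ML)\to0$.

Fix $\varepsilon>0$ and put $q_l=\lfloor(1-\varepsilon)\log r_l/I_l\rfloor$. The successive post-change observations at $l$ can be taken from an i.i.d. sequence with density $g_l$. Let $Z_j$ be the log-likelihood ratio of its first $j$ terms. Changing measure to $\nu_l=\infty$ at time $T_l$, and using (2), gives
$$\mathbb P(T_l<C_l,\ T_l\le L^2)\le\mathbb P\Bigl(\max_{j\le q_l}Z_j>(1-\tfrac\varepsilon2)\log r_l\Bigr)+L^2r_l^{-\varepsilon/2}.$$
The right side does not depend on the procedure, and it tends to zero by the strong law. It still tends to zero if $\varepsilon\downarrow0$ sufficiently slowly. This proves (a).

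For (b), on $H$ we have
$$\Lambda\le(T_l-S)^+/L+\|\Lambda\|_\infty\mathbf 1\{T_l<C_l\}+o(1).$$
Now apply (8) and (a). ∎

## Appendix B: Proof of Lemma 2

If $\nu_l=\infty$, the successive blocks at $l$ are i.i.d. By Markov's inequality, each is positive with probability at most $e^{-(1-\eta)mI_l}$. Property (i) and a union bound give
$$\mathbb P(T_l\le t)\le t\,2^Ke^{-(1-\eta)N_lmI_l}\le t/r_l$$
for large $L$.

Call a block *faulty* if it is entirely pre-change and positive, or entirely post-change and negative. Given the past, a new block is faulty with probability $o(1)$, uniformly, by the same inequality and the law of large numbers.

If the change at $l$ occurs during a block, wait at most $m$ slots for that block to end. If it occurs during a flight, count time from the start of that flight. Until the first fault, the subsequent signs are as in (ii). This holds for either sign of a block that straddles $\nu_{l'}$.

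Each group of $K$ operations takes $O(L)$ slots, and produces the alarm unless it contains a fault. The mean remaining delay from any state is therefore $O(L)$. A fault in the first group has probability $o(1)$, so faults add only $o(L)$ to the bound in (ii). ∎

## Appendix C: Proof of the lower bound in Theorem 1

Suppose that, along a sequence, admissible procedures satisfy $\mathrm{WADD}\le dL$ with $d=2\theta+a+b-\delta$. We show that $\delta\le\delta^*$. It suffices to treat $\delta<\min(a,b)$. We measure time in units of $L$ and suppress deterministic $o(1)$ terms in durations. Fix a large horizon $M$.

### 1) One visit

Consider the $j$th flight, and suppose that it goes from $B$ to $A$; the other direction is symmetric. Let $S_0$ be its starting time, $D$ the length of the ensuing visit to $A$, and $S_1$ the time at which that visit ends. Put
$$H_0=\{S_0<M\},\qquad H_1=H_0\cap\{D<M\}.$$
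Let $B$ change just after $S_0$, and let $A$ change just after $S_1$. The pair $(S_0,D)$ then has the same law as with no change.

Let $\Gamma\subseteq H_1$ be the event that the next visit to $B$ ends before $C_B$. On $\Gamma$, let $Y$ be the length of this visit and $S_2$ its ending time. Split $\Gamma$ into
$$\Gamma_A=\Gamma\cap\{C_A\le C_B\},\qquad\Gamma_B=\Gamma\setminus\Gamma_A.$$
We apply Lemma 1(b) three times.

*For $B$ at $S_0$.* On $H_0$,
$$C_B-S_0\ge2\theta+(D\wedge M)+b+(2\theta+a)\mathbf 1_{\Gamma_A}.$$
Hence
$$\mathbb E[D\wedge M;H_0]+(2\theta+a)\mathbb P(\Gamma_A)\le(a-\delta)\mathbb P(H_0)+o(1).\tag{9}$$

For the other two applications, assume that $\delta>0$ and $2\theta\ge\max(a,b)$.

*For $B$ at $S_2$.* On $\Gamma$,
$$C_B-S_2\ge2\theta+b-Y+a\mathbf 1_{\Gamma_A}.$$
With $p=\mathbb P(\Gamma_B\mid\mathcal F_{S_2})$, this gives
$$b-Y\lesssim b-\delta+pa\quad\text{on }\Gamma.\tag{10}$$

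*For $A$ at $S_1$.* The time $C_A-S_1$ is at least

- $2\theta+a+b$ on $H_1\setminus\Gamma$;
- $2\theta+a+Y$ on $\Gamma_A$;
- $4\theta+a+b$ on $\Gamma_B$, where four flights are needed.

Therefore
$$\delta\,\mathbb P(H_1)\le\mathbb E\bigl[(1-p)(b-Y)-2\theta p;\ \Gamma\bigr]+o(1).$$
By (10) and $a\le2\theta$, on $\Gamma$ the integrand is
$$\lesssim(1-p)(b-\delta)+p\bigl((1-p)a-2\theta\bigr)\le(1-p)(b-\delta).$$
Thus
$$\delta\,\mathbb P(H_1)\le(b-\delta)\mathbb P(\Gamma_A)+o(1).$$
Also, (9) gives $\mathbb P(H_0\setminus H_1)\le a\mathbb P(H_0)/M+o(1)$. Substituting these two bounds into (9), we obtain
$$\mathbb E[D\wedge M;H_0]\le\bigl(s_A(\delta)+O(1/M)\bigr)\mathbb P(H_0)+o(1).\tag{11}$$
For $\delta\le0$, (11) follows directly from (9).

### 2) Summing over visits

With no change, let $Q$ be the number of flights begun before $M$, and let $U$ be the hovering time up to $M$. Then
$$Q\le M/\theta+2,\qquad\theta(Q-1)\le M-U\le\theta Q.$$
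The initial visit contributes at most $d+o(1)$ to $\mathbb EU$, by Lemma 1(b) with $\nu_B=1$ and $\nu_A=\infty$. Flights alternate in direction, so summing (11) gives
$$\mathbb EU\le\bigl(\bar s+O(1/M)\bigr)\mathbb EQ+O(1),\qquad\bar s=\tfrac12\bigl(s_A(\delta)+s_B(\delta)\bigr).\tag{12}$$
Here $L\to\infty$ first, and the implied constants do not depend on $M$.

Since $M\le U+\theta Q$, (12) implies that $\mathbb EQ$ is at least a constant multiple of $M$. Constraint (3) gives $\kappa\theta\,\mathbb EQ\le\mathbb EU+O(1)$. Dividing by $\mathbb EQ$ and letting $M\to\infty$ yields $\bar s\ge\kappa\theta$.

The bounds on $Q$ and $\mathbb EQ$ also keep $\mathbb P(Q\ge2)$ away from zero. Applying (11) to the first two flights therefore gives $s_A(\delta),s_B(\delta)\ge0$. Hence $\delta\le\delta^*$ when $2\theta\ge\max(a,b)$.

If $2\kappa\theta\ge a+b$, sum (9) instead, dropping its second term. This gives $a+b-2\delta\ge2\kappa\theta$, which again says that $\delta\le\delta^*$. ∎

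## Appendix D: Proof of the upper bound in Theorem 1

Take $\delta<\delta^*$, put $d=2\theta+a+b-\delta$, and write $s_l=s_l(\delta)$. For small $h$, the integers $n_l=\lfloor s_l/h\rfloor$ are positive and satisfy
$$(n_A+n_B)h>2\kappa\theta.\tag{13}$$
We verify (3) and the hypotheses of Lemma 2, with mean time $d+O(h)$. The theorem follows by letting $L\to\infty$, then $h\to0$, and then $\delta\uparrow\delta^*$.

### 1) The case $2\kappa\theta\ge a+b$

Here $\delta<0$, so $n_l\ge N_l$ for small $h$. Follow a fixed timetable with $n_l$ blocks per visit to $l$, and raise the alarm at $l$ when the run there reaches length $N_l$. Constraint (3) follows from (13), and (i) is immediate. Collecting $N_B$ further blocks at $B$ involves at most one absence. It therefore takes at most $b+h+2\theta+s_A=d+h$. The same holds for $A$.

### 2) The case $2\kappa\theta<a+b$: delay

Now $\delta^*>0$ and $2\theta\ge\max(a,b)$. Choose $\delta>0$ and use the break-off algorithm. Property (i) and the bound on the number of operations follow from its definition. By symmetry, it suffices to bound the mean time in (ii) for $l=B$. We omit $O(h)$ terms.

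Put $R=2\theta+a$. This bounds the absence from $B$ after a break-off there. From (4),
$$p_B(0)R=a-\delta-s_A,\tag{14}$$
and, since $2\theta\ge a$,
$$1-p_B(s_B)=\frac{\delta(2\theta+b-a+\delta)}{(a-\delta)(b-\delta)}\ge\frac\delta a\ge\frac\delta R.\tag{15}$$
In particular, the break-off probabilities lie in $[0,1]$. In the following cases, a visit includes the flight leading to it.

*(a) After the alarm at $A$, or in a short visit to $B$.* The remaining time is at most $\theta+b\le d$.

*(b) In a short visit to $A$ after breaking off at $B$.* The run at $B$ already accounts for time $\delta$. The remaining time is at most $R+b-\delta=d$.

*(c) In an ordinary visit to $B$.* Once the UAV is there, the mean remaining time is at most $b+p_B(s_B)R\le d$, by (15). From the start of the incoming flight, it is at most $\theta+b+p_B(0)R\le d$, by (14).

*(d) In an ordinary visit to $A$, or a short visit returning to a broken-off run at $A$.* Let $X$ be the remaining sensing time in this visit. The mean delay is at most
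$$2\theta+b+\mathbb E\bigl[X+p_B(0)R\,\mathbf 1\{\text{the next visit to $B$ is ordinary}\}\bigr].$$
We show that the expectation is at most $a-\delta$. Tosses occur only after positive blocks, so the choice among the following alternatives precedes any further toss.

If all remaining blocks of the visit are negative, then $X\le s_A$, and (14) applies. Otherwise, the blocks at $A$ are positive from some point on. The visit then ends with an alarm or a break-off, so the next visit is not ordinary. If the final run has already passed its toss, then $X\le a-\delta$. If it has not, let $s$ be its starting time within the visit. The whole visit then has mean sensing time
$$s+a-p_A(s)(a-\delta)=a-\delta.$$
This proves (ii).

### 3) The case $2\kappa\theta<a+b$: energy

Constraint (3) is automatic if $\kappa=0$. Otherwise, divide time into rounds, each starting with the first block of an ordinary visit to $A$. Call a round *regular* if all its blocks are negative. With no change, a round is irregular with conditional probability $o(1)$.

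By (13), a complete regular round uses at least $c_0L$ less energy than its budget, for some $c_0>0$. An initial part of a regular round exceeds its budget by at most $2\tau(E_m-\bar E)$. Any part of an irregular round exceeds it by $O(L)$, because a round contains a bounded number of flights.

Let $\rho_t\ge1$ be the mean number of rounds begun by slot $t$. Uniformly in $t$, the mean excess over $\bar Et$ is at most
$$2\tau(E_m-\bar E)-c_0L(\rho_t-1)+o(L)\rho_t.$$
Since $\theta>0$, this is at most $2\tau E_m$ for large $L$. ∎

## Appendix E: Proof of the characterization in Theorem 2

### 1) Lower bound

Suppose that $\mathrm{WADD}\le dL$ along a sequence. Fix $N$ and take $\nu_A=\nu_B=1$. Write a letter $l$ whenever the number of observations at $l$ reaches $\lceil jq_l/N_l\rceil$, for $j=1,\dots,N_l$. Both alarms are almost surely finite, so Lemma 1(a) shows that the word is completed with probability tending to one. Otherwise, complete it arbitrarily.

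Let $S$ be the slot in which the $i$th letter is written, with $S=0$ for $i=0$. Put $h'=\min_l a_l/N_l$. Every later letter, except the first later $A$ and the first later $B$, requires at least $(h'-o(1))L$ new observations after $S$. Hence, when $S<\infty$,
$$h'(e_l-i-2)^+\le(C_l-S)^+/L+o(1).\tag{16}$$
Apply Lemma 1(b) on the event that the first $i$ written letters form a given prefix. There are finitely many words, so their laws converge along a subsequence. The limit law has cost at most $d/h'+2$. Since $Nh'\to1$,
$$\limsup_{N\to\infty}V(N_A,N_B)/N\le\liminf_{L\to\infty}\mathrm{WADD}^*/L.\tag{17}$$

### 2) Upper bound

Use the gradual lottery algorithm with $\theta=0$. Every flight except possibly the first follows a block, and $m\ge\kappa\tau$ for large $L$. Thus (3) holds. An epoch cannot continue past two consecutive negative blocks, so its length before an alarm is bounded in terms of $N$. After the first alarm, every negative block resets the remaining counter. This gives (i).

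For (ii), suppose that all further blocks at $A$ are positive. If the alarm at $B$ has been raised, at most $N_A\le V$ blocks remain, where $V=V(N_A,N_B)$. Otherwise, allow at most $J$ blocks for any current detour at $B$ to end. After that, no detour to $B$ starts, and the epoch cannot end.

Let $i$ be the position of the current letter, and imagine the rest of the word drawn in full. Count the blocks until the alarm at $A$.

- The blocks at $A$ number at most the letters $A$ in positions $i,\dots,e_A$.
- Each positive block at $B$ clears a distinct letter $B$ in these positions.
- Each negative block at $B$ starts a detour at $A$, so there are at most $N_A/J+1$ such blocks.

The total is bounded, and by (5) its mean is at most $V+J+N_A/J+2$. The argument for $B$ is symmetric. Lemma 2 gives
$$\limsup_{L\to\infty}\mathrm{WADD}^*/L\le V(N_A,N_B)/N+O(N^{-1/2}).$$
Together with (17), this shows that both limits exist and agree. ∎

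## Appendix F: Proof of the bounds in Theorem 2

Every word satisfies $N_Ae_A+N_Be_B\ge N_A^2+N_AN_B+N_B^2$. Taking expectations and using the empty prefix in (5) gives $c(a,b)\ge a+b-ab/(a+b)$.

For (7), we track the conditional mean waits, much as continuation payoffs are tracked in dynamic contracts [15].

### 1) Lower bound in (7)

Take an optimal random word with $n$ letters of each kind, and let $v=\lceil V(n,n)\rceil$. Then $3n/2\le v\le2n$. Put $j=2n-v$.

Let $z_i$ be the number of letters $A$ minus the number of letters $B$ among the first $i$. Define
$$u_i^l=v-\mathbb E[e_l-i\mid\text{first $i$ letters}]\ge0,\qquad\Phi_i=u_i^Ae^{-z_i/v}+u_i^Be^{z_i/v}.$$
Each $u_i^l-i$ is a martingale, and $|z_{i+1}-z_i|=1$. Therefore
$$\mathbb E\Phi_{i+1}\ge e^{-1/v}\,\mathbb E\bigl[\Phi_i+2\cosh(z_i/v)\bigr]\ge e^{-1/v}(\mathbb E\Phi_i+2).$$
Iterating from $\Phi_0\ge0$ gives
$$\mathbb E\Phi_j\ge\frac{2(1-e^{-j/v})}{e^{1/v}-1}.$$

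On the other hand, $u_j^l$ is the conditional mean of $2n-e_l$. Both kinds of letter remain after position $j$, since $j<n$. Hence
$$2n-e_A\le(v+z_j)/2,\qquad2n-e_B\le(v-z_j)/2,$$
and one of the two left sides is zero. Since $(1+x)e^{-x}\le1$, it follows that $\Phi_j\le v/2$.

Combining the two bounds gives $1-e^{-j/v}\le1/4+o(1)$. Thus
$$2n/v=1+j/v\le1+\log(4/3)+o(1).$$

### 2) Upper bound in (7)

We first schedule two unit jobs in continuous time. Put
$$d=\frac2{3/2-\log(5/4)},\qquad t_0=d\Bigl(\frac3{10}-\log\frac54\Bigr)>0,\qquad t_1=t_0+\frac d5=2-d,$$
and define
$$\Pi(u)=\frac{2t_0-2d\log(1-u/d)}{1+u/d},\qquad0\le u\le d/5.$$
Then $\Pi(0)=2t_0$ and $\Pi(d/5)=d/2$. Moreover,
$$\Pi'(u)+\frac{\Pi(u)}{d+z}\ge\frac2{1-z^2/d^2}\qquad\text{for }|z|\le u.\tag{18}$$
Indeed, equality holds at $z=u$, where the left side is smallest and the right side is largest.

Share the server equally until $t_0$, and then choose a *leader* by a fair toss. During $[t_0,t_1]$, serve the leader. Let $u=t-t_0$, and let $z$ be the work done on $A$ minus the work done on $B$, so that $|z|\le u$. The lead passes

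- from $A$ to $B$ at rate $1/[\Pi(u)(1-z/d)]$;
- from $B$ to $A$ at rate $1/[\Pi(u)(1+z/d)]$.

These rates are bounded. From $t_1$ on, finish the current leader and then the other job. Let $C_A,C_B$ be the completion times.

Put $X_t=\Pi(u)(1+z/d)\mathbf 1\{A\text{ leads}\}$. When $B$ leads, its drift is exactly 1. When $A$ leads, its drift is
$$\Pi'(u)(1+z/d)+\frac{\Pi(u)}d-\frac{1+z/d}{1-z/d}\ge1,$$
by (18). Hence $X_t-t$ is a bounded submartingale on $[t_0,t_1]$.

At $t_1$, the remaining work on $B$ is $(d+z)/2$, so $C_A=2-X_{t_1}$. At any stopping time $S\in[t_0,t_1]$, optional stopping gives
$$\mathbb E[C_A-S\mid\text{past}]\le2-t_1-X_S\le d.$$
Also $\mathbb EX_{t_0}=t_0$, so $\mathbb EC_A\le d$. This covers times before $t_0$, when no toss has been made. After $t_1$, at most $d$ units of work remain. The same bounds hold for $B$.

Finally, write a letter $l$ whenever the work on $l$ reaches a positive multiple of $1/n$. The counting argument for (16) gives $V(n,n)\le dn+2$. ∎

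## Appendix G: Proof of Proposition 1

We may pass to a subsequence on which $\mathrm{WADD}=O(L)$, so that Lemma 1 applies.

*The case $\theta=0$.* Fix $w>0$. For some fixed $t$, there is a fixed positive probability that the initial log-likelihood walk at $A$ stays positive up to $t$ and ends above $w$. Condition on this event, and let both locations change at $t+1$.

Under $g_A$, the reciprocal likelihood ratio is a martingale. The walk therefore stays positive forever with probability at least $1-e^{-w}$. In that case, the UAV remains at $A$ until $T_A$. By Lemma 1(a), the conditional mean delay at $B$ is at least $(1-e^{-w}-o(1))(a+b)L$. Let $w\to\infty$.

*The case $\kappa\theta>0$.* Let $\tilde n_l$ be the cycle count at $l$. Let $\mu_l<\infty$ be the mean pre-change length of a cycle with no upper threshold. Pass to a subsequence on which $\tilde n_l\mu_l/L\to\sigma_l\in[0,\infty]$.

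By (2) and the law of large numbers, with no change and over any horizon $ML$, the visits to $l$ last $(\sigma_l+o(1))L$ with probability tending to one. Since $\mathrm{WADD}=O(L)$, Lemma 1 forces both $\sigma_l$ to be finite. Letting $M\to\infty$ in (3) gives $\sigma_A+\sigma_B\ge2\kappa\theta$. Choose $l$ with $\sigma_l\ge\kappa\theta$; then $\tilde n_l\to\infty$.

Let $l'$ change just after the UAV first leaves it. Let $l$ change when $j$ cycles remain in the ensuing visit, where $j$ is fixed. A post-change cycle ends at zero with probability at most some constant $\beta<1$, because the walk has positive drift. The UAV thus stays at $l$ until $T_l$ with probability at least $1-\beta^j-o(1)$.

By Lemma 1(a), outside an event of probability $o(1)$, the delay at $l'$ is then at least $(2\theta+\sigma_l+a+b-o(1))L$. By the argument for (8), its mean is at most $\mathrm{WADD}$. Let $j\to\infty$. ∎
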